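\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\bg}{{\boldsymbol\gamma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Equity and Aggregate Ambiguity:\\ Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
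\maketitle

\begin{abstract}
When the dependence among individual losses is unknown, making their distributions more equal enlarges the set of possible distributions of any symmetric aggregate loss. Blanchet, Liu, Mao and Wang (2026) proved a converse for Bernoulli losses. We give necessary and sufficient conditions for arbitrary losses. One profile of marginals carries more ambiguity than another, for all symmetric aggregation functions, exactly when it has a larger sum of every index in a class of optimal transport functionals. For atomless marginals this holds exactly when the profile is a doubly stochastic mixture of the other, and we prove a linear stability estimate. A single atom can destroy the mixture characterization, and for finitely supported marginals the comparison is coNP-hard even with two individuals. We also determine all stochastically monotone one-parameter loss models in which, for three or more individuals and a fixed budget, equity is equivalent to ambiguity in the stochastic dominance sense. Finally, for marginals dominated by a given $\sigma$-finite measure, set inclusion can be tested with one continuous additive aggregation function arbitrarily close to the sum.
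\end{abstract}

\section{Introduction}

A planner has to protect two towns against a flood. Under one policy the first town is safe and the second suffers a loss uniform on $[1,3]$. Under another, each town is safe with probability $1/2$; otherwise the first suffers a loss uniform on $[1,2]$ and the second a loss uniform on $[2,3]$. The planner knows these marginal distributions but not their dependence. The second policy can reproduce the first, up to the names of the towns, by sending the small floods to one town and the large floods to the other. It therefore carries more ambiguity about every symmetric aggregate loss. Yet its marginals are not averages of the original ones. When does an increase in ambiguity come from an equalization of risks, and what describes it in the other cases?

The study of equity in public risks goes back to \citet{K80}, who showed that it conflicts with catastrophe aversion when deaths are independent. \citet{BRT18} allowed for dependent risks. For unknown dependence, \citet{BJW14} showed that replacing all marginals by their average enlarges the set of possible laws of the sum. \citet{CLLW22} extended this to every doubly stochastic mixture of the marginals and every symmetric aggregation function. \citet{LL26} study related inequalities for portfolio weights.

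Our starting point is \citet{BLMW26}, in whose model an individual with resource $\theta$ has loss distribution $F_\theta$. Their Theorems 1 and 2 show that a more equitable allocation has more aggregate ambiguity, in the sense of stochastic dominance if $\theta\mapsto F_\theta$ is convex, and in the sense of set inclusion if it is affine. Their Theorems 3 and 4 give the converse for set inclusion when losses are Bernoulli. We know of no earlier converse for general marginals.

We replace these sufficient conditions by characterizations. Section~\ref{sec:model} sets up the model. In Section~\ref{sec:main} we characterize both comparisons, taken over all admissible aggregation functions, for arbitrary marginals (Theorem~\ref{th:general}). We then prove that for atomless marginals the mixture condition of \citet{CLLW22} is necessary for set inclusion, with a linear error bound (Theorem~\ref{th:atomless}). The two towns show that atoms must be excluded, and Proposition~\ref{prop:two} shows that the comparison is computationally hard in their presence. Section~\ref{sec:alloc} returns to resource allocation. Convexity is necessary for the conflict between equity and ambiguity. For increasing families, $n\ge3$ individuals and a fixed budget, one explicit condition decides whether the conflict is an equivalence (Theorem~\ref{th:family}). Section~\ref{sec:single} shows that, for dominated marginals, a small perturbation of the sum detects set inclusion on its own (Theorem~\ref{th:single}). Appendix~\ref{app} contains the remaining proofs.

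Several of our tools have precedents. Random relabelling is the argument of \citet{CLLW22}. Splitting a multi-marginal problem into two-marginal problems through a common auxiliary variable is an idea of \citet{CE10}. Transport costs were used to characterize the convex order by \citet{WZ23}. The proof of Theorem~\ref{th:atomless} combines the bound of \citet{M81} and \citet{R82} with the purification theorem of \citet{DWW51}. The category argument for Theorem~\ref{th:single} follows the method of \citet{Kau67} and \citet{Kah75}.

\section{General model}\label{sec:model}

\subsection{Aggregate ambiguity}

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. We identify a law $F$ on $\R$ with its cdf and write $\ip{F}{f}=\int f\,\mathrm dF$. Inequalities between laws are pointwise inequalities between cdfs, so $G\le F$ means that $G$ is the stochastically larger loss. All functions are Borel, and ``increasing'' is meant in the weak sense.

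A \emph{profile} is a tuple $\F=(F_1,\dots,F_n)$ of laws. The notation $\X\sim\F$ means that $X_i\sim F_i$ for all $i$, with any dependence. We extend the probability space when needed; in particular, two joint laws that share a marginal can be realized together. The increasing rearrangement of $\x\in\R^n$ is $\x^\uparrow$. For a symmetric $H:\R^n\to\R$, the aggregation set is
\[
\D_H(\F)=\{\text{law of }H(\X):\X\sim\F\}.
\]
Following \citet{BLMW26}, we write $\mathcal M_1\precsim\mathcal M_2$ if each law in $\mathcal M_1$ is stochastically dominated by a law in $\mathcal M_2$.

\begin{definition}
We write $\F\preceq\G$ if $\D_H(\F)\precsim\D_H(\G)$ for all increasing symmetric $H$. We write $\F\sqsubseteq\G$ if $\D_H(\F)\subseteq\D_H(\G)$ for all symmetric $H$.
\end{definition}

Let $\mathcal Q_n$ be the set of doubly stochastic $n\times n$ matrices, and put $(\Lambda\F)_i=\sum_j\Lambda_{ij}F_j$. The known sufficient conditions are as follows. For $\Lambda\in\mathcal Q_n$,
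\begin{equation}\label{eq:known}
\G=\Lambda\F\ \Longrightarrow\ \F\sqsubseteq\G,
\qquad
G_i\le(\Lambda\F)_i\text{ for all }i\ \Longrightarrow\ \F\preceq\G .
\end{equation}
For the first, permute $\X$ by an independent random permutation matrix with mean $\Lambda$ \citep{CLLW22}. For the second, also raise each coordinate to the law $G_i$ \citep{BLMW26}.

\subsection{Exposure indices}

Our criterion evaluates the individuals one at a time.

\begin{definition}
Let $\nu$ be a law on a finite set $\mathcal Z$, and let $c:\mathcal Z\times\R\to\R$ be bounded. The associated \emph{exposure index} is
\[
\rho(F)=\sup\{\E[c(Z,X)]:Z\sim\nu,\ X\sim F\}.
\]
It is called \emph{increasing} if every $c(z,\cdot)$ is increasing.
\end{definition}

Thus $\rho(F)$ is one person's worst expected cost when the dependence between the loss and a background state $Z$ is unknown. The conditional laws of the losses given $Z$ can be chosen separately, so
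\begin{equation}\label{eq:glue}
\sum_{i}\rho(F_i)=\sup\Big\{\E\sum_i c(Z,X_i):Z\sim\nu,\ \X\sim\F\Big\}.
\end{equation}

\subsection{Classical tools}

We use three standard results. Below, $\pi$ ranges over the permutations of $[n]$.

\emph{Minimax} \citep{F53}. Let $K$ be a compact convex set in a Hausdorff topological vector space, and let $C$ be a convex set. If $L:K\times C\to\R$ is affine in each argument and continuous in the first, then $\min_K\sup_C L=\sup_C\min_K L$.

\emph{Assignment duality} \citep[Chapter 17]{S03}. For a real $n\times n$ matrix $w$,
\begin{equation}\label{eq:assign}
\min_\pi\sum_i w_{i\pi(i)}=\max_{z\in\R^n}\Big\{\sum_i z_i+\sum_j\min_i(w_{ij}-z_i)\Big\}.
\end{equation}
If all entries of $w$ lie in $[0,1]$, then Egerv\'ary's theorem gives
\begin{equation}\label{eq:egervary}
\max_{\Lambda\in\mathcal Q_n}\sum_{i,j}\Lambda_{ij}w_{ij}=\min_{b\in[0,1]^n}\Big\{\sum_i b_i+\sum_j\max_i(w_{ij}-b_i)_+\Big\}.
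\end{equation}

\emph{Purification} \citep{DWW51}. Given finitely many atomless laws on $\R$ and functions $p_1,\dots,p_r\ge0$ with sum $1$, there is a map $T:\R\to[r]$ such that $F(T=k)=\ip{F}{p_k}$ for every $k$ and each of the given laws $F$.

\section{Main results}\label{sec:main}

\subsection{An exact criterion}

\begin{theorem}\label{th:general}
Let $\F$ and $\G$ be arbitrary profiles of length $n$.
\begin{enumerate}[(a)]
\item The following are equivalent:
\begin{enumerate}[(i)]
\item $\F\preceq\G$;
\item $\sum_i\rho(F_i)\le\sum_i\rho(G_i)$ for every increasing exposure index $\rho$;
\item every $\X\sim\F$ can be coupled with some $\Y\sim\G$ so that $\X^\uparrow\le\Y^\uparrow$ a.s.
\end{enumerate}
\item The following are equivalent:
\begin{enumerate}[(i)]
\item $\F\sqsubseteq\G$;
\item $\sum_i\rho(F_i)\le\sum_i\rho(G_i)$ for every exposure index $\rho$;
\item every $\X\sim\F$ can be coupled with some $\Y\sim\G$ so that $\X^\uparrow=\Y^\uparrow$ a.s.;
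\item $\F\preceq\G$ and $\sum_iF_i=\sum_iG_i$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof uses a separation lemma, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:sep}
Suppose that $\X$ cannot be coupled with any $\Y\sim\G$ so that $\X^\uparrow\le\Y^\uparrow$ a.s. Then there are bounded continuous increasing functions $f_1,\dots,f_n$ such that
\begin{equation}\label{eq:sep}
\E[h(\X)]>\sum_i\ip{G_i}{f_i},\qquad\text{where }h(\x)=\min_\pi\sum_i f_i(x_{\pi(i)}).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:general}]
(a) Assume (iii). Then $H(\X)\le H(\Y)$ for every increasing symmetric $H$, which gives (i). Next take any joint law of $(Z,\X)$ in \eqref{eq:glue}, and draw $\Y$ from its conditional law given $\X$ under the coupling in (iii). If $c$ is increasing in the loss, then $\sum_ic(Z,X_i)\le\sum_ic(Z,Y_i)$. This gives (ii).

Suppose now that (iii) fails for some $\X\sim\F$, and take $f_i$ and $h$ from Lemma~\ref{lem:sep}. The function $h$ is bounded, increasing and symmetric. Every $\Y\sim\G$ satisfies
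\[
\E[h(\Y)]\le\sum_i\ip{G_i}{f_i}<\E[h(\X)].
\]
So no law in $\D_h(\G)$ dominates the law of $h(\X)$, and (i) fails.

To see that (ii) also fails, replace each $f_i$ by $\eta\lfloor f_i/\eta\rfloor$. For small $\eta>0$, inequality \eqref{eq:sep} persists, and the $f_i$ are now increasing with finitely many values. The matrix $w_{ij}=f_i(X_j)$ takes finitely many values. Choose a maximizer in \eqref{eq:assign} for each of them. This defines a random vector $Z\in\R^n$ with finitely many values. Let $\rho$ be the increasing index given by the law of $Z$ and the cost
\[
c(z,x)=\min_i\{f_i(x)-z_i\}+\bar z,\qquad \bar z=\frac1n\sum_iz_i .
\]
By \eqref{eq:assign} we have $\sum_jc(Z,X_j)=h(\X)$, so $\sum_j\rho(F_j)\ge\E[h(\X)]$. On the other hand, $c(z,x)\le f_i(x)-z_i+\bar z$ gives
\[
\rho(G_i)\le\ip{G_i}{f_i}-\E[Z_i]+\E[\bar Z].
\]
Summing over $i$ yields $\sum_i\rho(G_i)\le\sum_i\ip{G_i}{f_i}<\sum_j\rho(F_j)$.

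(b) Statement (iii) implies (i) and (ii) as in part (a), with equalities in place of inequalities. Each of (i) and (ii) implies $\F\preceq\G$, the latter by part (a). Each also implies $\sum_iF_i=\sum_iG_i$. For (i), compare means with $H(\x)=\sum_i\one\{x_i\le t\}$. For (ii), use $c(z,x)=\pm\one\{x\le t\}$.

Finally, assume (iv) and take the coupling from (a)(iii). The variable $\sum_i(\arctan Y_i^\uparrow-\arctan X_i^\uparrow)$ has nonnegative terms and mean zero. Hence $\X^\uparrow=\Y^\uparrow$ a.s.
\end{proof}

The criterion is additive over individuals, and the class of indices does not depend on $n$. This has an immediate consequence: one cannot create a ranking of two policies by adding unaffected people or by replicating the population.

\begin{corollary}
For any finite tuple of laws $\mathbf K$ and any number $r\ge1$ of copies,
\[
\F\preceq\G\iff(\F,\mathbf K)\preceq(\G,\mathbf K)\iff(\F,\dots,\F)\preceq(\G,\dots,\G).
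\]
The same holds for $\sqsubseteq$.
\end{corollary}

\subsection{Atomless losses}

For atomless losses, averaging is the only way to obtain inclusion for all symmetric $H$. To state a quantitative version, let $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and define
\begin{align*}
\Delta(\F,\G)&=\sup_{\X\sim\F}\ \inf_{\Y\sim\G}\|\mathrm{law}(\X^\uparrow)-\mathrm{law}(\Y^\uparrow)\|,\\
d(\F,\G)&=\min_{\Lambda\in\mathcal Q_n}\sum_i\|G_i-(\Lambda\F)_i\|.
\end{align*}
The first quantity measures the failure of inclusion. It vanishes when $\F\sqsubseteq\G$, by Theorem~\ref{th:general}(b). The second is the distance from $\G$ to the mixtures of $\F$.

\begin{theorem}\label{th:atomless}
Suppose that $F_1,\dots,F_n$ are atomless.
\begin{enumerate}[(a)]
\item For every profile $\G$, we have $\F\sqsubseteq\G$ if and only if $\G=\Lambda\F$ for some $\Lambda\in\mathcal Q_n$.
\item If $G_1,\dots,G_n$ are also atomless, then
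\[
\Delta(\F,\G)\le d(\F,\G)\le n^2\Delta(\F,\G).
\]
\end{enumerate}
\end{theorem}

Applying the Bernoulli result to an event $A$ shows only that $(F_i(A))_i$ majorizes $(G_i(A))_i$. The matrix obtained in this way depends on $A$. Such conditions are of the type known as directional majorization, which is strictly weaker than the existence of one doubly stochastic matrix \citep{MMS05}. We use a chain of $n$ events instead, chosen so that a single exposure index encodes the dual of an assignment problem. The next lemma, a discrete form of the bound of \citet{M81} and \citet{R82}, computes that index. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:mak}
Let $T:\R\to[n+1]$, and let $\nu$ be a law on $[n+1]$ with $q_k=\nu([k])$. For every law $F$,
\[
\inf\{\p(T(X)<Z):X\sim F,\ Z\sim\nu\}=\max_{k\in[n]}\big(F(T\le k)-q_k\big)_+.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:atomless}]
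We start with (b), and abbreviate the two quantities to $\Delta$ and $d$. Let $\Lambda$ attain $d$, and let $\X\sim\F$. A random permutation turns $\X$ into some $\X'\sim\Lambda\F$. Draw $Y_i\sim G_i$ from a maximal coupling with $X_i'$ for each $i$. Then $\p(\X'\ne\Y)\le d$, so $\Delta\le d$.

For the other inequality, fix functions $f_1,\dots,f_n:\R\to[0,1]$ and put $w_{kj}=\ip{F_j}{f_k}$. Let $b\in[0,1]^n$ attain the minimum in \eqref{eq:egervary}, and set
\[
\Phi(F)=\max_{k\in[n]}\big(\ip{F}{f_k}-b_k\big)_+ .
\]
We claim that $-\Phi/n$ agrees with an exposure index on the $2n$ laws under consideration. Define
\[
s_k=\frac{k-1+f_k}{n},\qquad q_k=\frac{k-1+b_k}{n},\qquad k\in[n],
\]
and put $s_0=0$ and $s_{n+1}=1$. Since $f_k$ and $b_k$ lie in $[0,1]$, both sequences are increasing in $k$ and lie in $[0,1]$. Purification with $p_k=s_k-s_{k-1}$ gives a map $T:\R\to[n+1]$ such that
\[
F(T\le k)=\frac{k-1+\ip{F}{f_k}}{n}\quad\text{for }k\in[n]\text{ and }F\in\{F_1,\dots,F_n,G_1,\dots,G_n\}.
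\]
Let $\nu$ be the law on $[n+1]$ with $\nu([k])=q_k$, and let $c(z,x)=-\one\{T(x)<z\}$. By Lemma~\ref{lem:mak}, the resulting index satisfies $\rho(F)=-\Phi(F)/n$ for each of these laws. This proves the claim.

Take any joint law of $(Z,\X)$ in \eqref{eq:glue} and any $\eta>0$. By the definition of $\Delta$ and maximal coupling, we can adjoin $\Y\sim\G$ with $\p(\X^\uparrow\ne\Y^\uparrow)\le\Delta+\eta$. The sums $\sum_ic(Z,X_i)$ and $\sum_ic(Z,Y_i)$ lie in $[-n,0]$, and they agree when $\X^\uparrow=\Y^\uparrow$. Hence $\sum_i\rho(F_i)\le\sum_i\rho(G_i)+n\Delta$, that is,
\[
\sum_i\Phi(G_i)\le\sum_j\Phi(F_j)+n^2\Delta .
\]
Since $\ip{G_i}{f_i}\le b_i+\Phi(G_i)$, the choice of $b$ gives
\begin{equation}\label{eq:dual}
\sum_i\ip{G_i}{f_i}\le\sum_ib_i+\sum_j\Phi(F_j)+n^2\Delta
=\max_{\Lambda\in\mathcal Q_n}\sum_i\ip{(\Lambda\F)_i}{f_i}+n^2\Delta .
\end{equation}
For any two laws, $\|P-Q\|=\sup_{0\le f\le1}\ip{P-Q}{f}$. The minimax theorem and \eqref{eq:dual} therefore yield
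\[
d=\sup_{0\le f_1,\dots,f_n\le1}\ \min_{\Lambda\in\mathcal Q_n}\sum_i\ip{G_i-(\Lambda\F)_i}{f_i}\le n^2\Delta .
\]

For (a), sufficiency is \eqref{eq:known}. If $\F\sqsubseteq\G$, then Theorem~\ref{th:general}(b) gives $\Delta=0$ and $\sum_iG_i=\sum_iF_i$. The latter makes every $G_i$ atomless. By (b), $d=0$.
\end{proof}

By Theorem~\ref{th:general}(b)(iv), part (a) also characterizes $\F\preceq\G$ when $\F$ is atomless and $\sum_iF_i=\sum_iG_i$.

\subsection{The role of atoms}

Neither condition in the last sentence can be dropped. Write $U_{a,b}$ for the uniform law on $[a,b]$.

\begin{example}\label{ex:towns}
The two policies in the introduction are
\[
\F=(\delta_0,\ U_{1,3}),\qquad \G=\big(\tfrac12\delta_0+\tfrac12U_{1,2},\ \tfrac12\delta_0+\tfrac12U_{2,3}\big).
\]
Given $\X=(0,V)\sim\F$, put $\Y=(V,0)$ if $V\le2$ and $\Y=(0,V)$ otherwise. Then $\Y\sim\G$, so $\F\sqsubseteq\G$. But $G_1$ is not a mixture of $F_1$ and $F_2$. Thus one atom is enough to invalidate Theorem~\ref{th:atomless}(a).

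Now replace $\delta_0$ by $U_{-1,0}$ in $\F$ and by $U_{0,1}$ in $\G$. The new profiles are atomless. We have only lowered the losses in $\F$ and raised those in $\G$, so $\F\preceq\G$ still holds. If $G_i\le(\Lambda\F)_i$ for $i=1,2$, then $G_1(2)=1$ forces $\Lambda$ to be the identity. This contradicts $G_2(1)=1/2>0=F_2(1)$. So the second condition in \eqref{eq:known} is not necessary, even without atoms.
\end{example}

For finitely supported laws, the mixture condition is a linear program. The next result shows that no condition checkable in polynomial time can replace it, unless $\mathrm P=\mathrm{NP}$. The proof is in Appendix~\ref{app}.

\begin{proposition}\label{prop:two}
Let $n=2$. Then $\F\sqsubseteq\G$ if and only if $F_1+F_2=G_1+G_2$ and
\begin{equation}\label{eq:two}
|G_1(A)-G_2(A)|\le|F_1(A)-F_2(A)|\quad\text{for all Borel sets }A.
\end{equation}
Deciding this relation is coNP-hard for finitely supported laws with rational probabilities.
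\end{proposition}

\section{The allocation model}\label{sec:alloc}

\subsection{Setting}

Let $\Theta\subseteq\R$ be a nondegenerate interval of resource levels, and let $(F_\theta)_{\theta\in\Theta}$ be a family of laws. The family is called convex, affine or increasing if $\theta\mapsto F_\theta(x)$ has that property for every $x$. In an increasing family, more resources give a stochastically smaller loss. An allocation $\bt\in\Theta^n$ induces the profile $\F_\bt=(F_{\theta_1},\dots,F_{\theta_n})$.

The allocation $\bt$ is \emph{more equitable} than $\bg$, written $\bt\le_m\bg$, if $\bt=\Lambda\bg$ for some $\Lambda\in\mathcal Q_n$. Equivalently, the totals agree and $\sum_i(\theta_i-s)_+\le\sum_i(\gamma_i-s)_+$ for all $s\in\R$ \citep{MOA11}.

\subsection{When equity and ambiguity are equivalent}

The sufficiency of convexity in part (a) below is Theorem 1 of \citet{BLMW26}. Part (b) contains their Theorem 4. Part (c) identifies the increasing families for which their Theorem 1 has a converse.

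\begin{theorem}\label{th:family}
Fix $n\ge2$.
\begin{enumerate}[(a)]
\item The implication $\bt\le_m\bg\Rightarrow\F_\bg\preceq\F_\bt$ holds for all $\bt,\bg\in\Theta^n$ if and only if the family is convex.
\item The equivalence $\bt\le_m\bg\Leftrightarrow\F_\bg\sqsubseteq\F_\bt$ holds for all $\bt,\bg\in\Theta^n$ if and only if the family is affine and nonconstant.
\item Suppose that $n\ge3$ and the family is increasing. The equivalence $\bt\le_m\bg\Leftrightarrow\F_\bg\preceq\F_\bt$ holds for all $\bt,\bg\in\Theta^n$ with equal totals if and only if, for all $a,b,t\in\Theta$,
\begin{equation}\label{eq:M}
F_t\le\frac{F_a+F_b}{2}\iff t\le\frac{a+b}{2}.
\end{equation}
\end{enumerate}
\end{theorem}

The implication from left to right in \eqref{eq:M} is what must be added to convexity. It says that a fair lottery between two resource levels never stochastically improves on a sure level that costs strictly more.

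\begin{proof}
Take $Z\in\{0,1\}$ with $\p(Z=0)=s$, and $c(z,y)=z\one\{y>x\}$. The corresponding index is increasing and equals
\[
\min\{1-s,\,1-F(x)\}=1-s-(F(x)-s)_+ .
\]
By Theorem~\ref{th:general}(a), $\F_\bg\preceq\F_\bt$ implies
\begin{equation}\label{eq:hinge}
\sum_i(F_{\theta_i}(x)-s)_+\le\sum_i(F_{\gamma_i}(x)-s)_+
\end{equation}
for all $x\in\R$ and $s\in[0,1]$. The inequality extends to $s<0$ by the case $s=0$, and it is trivial for $s>1$.

(a) If the family is convex and $\bt=\Lambda\bg$, then $F_{\theta_i}\le(\Lambda\F_\bg)_i$, and \eqref{eq:known} applies. Conversely, let $m=(a+b)/2$, and take $\bt=(m,m,a,\dots,a)$ and $\bg=(a,b,a,\dots,a)$. Inequality \eqref{eq:hinge} with $s=0$ gives $2F_m\le F_a+F_b$. A bounded midpoint convex function on an interval is convex.

(b) Suppose that the equivalence holds. For the same pair of allocations, Theorem~\ref{th:general}(b) gives $2F_m=F_a+F_b$, so the family is affine. It is nonconstant, since otherwise all allocations would be comparable in both directions.

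Conversely, for an affine family, \eqref{eq:known} shows that equity implies inclusion. If the family is nonconstant, choose $x$ with $F_\theta(x)=\alpha+\beta\theta$ and $\beta\ne0$. When $\F_\bg\sqsubseteq\F_\bt$, Theorem~\ref{th:general}(b) shows that the totals agree. Then \eqref{eq:hinge} gives $\beta\bt\le_m\beta\bg$, and hence $\bt\le_m\bg$.

(c) Assume \eqref{eq:M}. The family is midpoint convex, hence convex, so equity implies $\F_\bg\preceq\F_\bt$ by (a). For the converse, let $\bt$ and $\bg$ have equal totals and satisfy $\F_\bg\preceq\F_\bt$. Choose $a<b$ in $\Theta$ so that $[a,b]$ contains all their coordinates, and let $m=(a+b)/2$.

For each $t\in(m,b)$, condition \eqref{eq:M} gives a point $x$ with $F_t(x)>(F_a(x)+F_b(x))/2$. Since $F_t\le F_b$, we have $F_b(x)>F_a(x)$. For $u\in[a,b]$, put
\[
g_t(u)=\frac{F_u(x)-F_a(x)}{F_b(x)-F_a(x)},\qquad \ell(u)=\frac{u-a}{b-a}.
\]
The function $e=\ell-g_t$ is concave and vanishes at $a$ and $b$, so it is nonnegative. Also $e(t)<\ell(t)-1/2$. By concavity, every $u\in[a,b]$ satisfies
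\[
e(t)\ge\min\{\ell(t),1-\ell(t)\}\,e(u)=(1-\ell(t))\,e(u).
\]
Thus $g_t\to\ell$ uniformly as $t\downarrow m$. Rescaling \eqref{eq:hinge} gives
\[
\sum_i(g_t(\theta_i)-s)_+\le\sum_i(g_t(\gamma_i)-s)_+\quad\text{for all }s\in\R.
\]
In the limit the same inequality holds for $\ell$, and so $\bt\le_m\bg$.

Now assume the equivalence. By (a) the family is convex. As it is also increasing, the implication from right to left in \eqref{eq:M} holds. Suppose that the other implication fails, so that $F_t\le(F_a+F_b)/2$ with $a\le b$ and $t>(a+b)/2$. For small $\eta>0$, the levels $a'=a+\eta$ and $b'=\max\{b,a'\}$ lie in $\Theta$, and their midpoint $m'$ is less than $t$. Choose $h>0$ with $2h\le\eta$ and $m'+h\le t$, and set
\[
\bg=(a',b',a',a',\dots,a'),\qquad \bt=(m'+h,\ m'+h,\ a'-2h,\ a',\dots,a').
\]
The totals agree. By monotonicity,
\[
F_{m'+h}\le F_t\le\frac{F_{a'}+F_{b'}}2,\qquad F_{a'-2h}\le F_{a'} .
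\]
Apply \eqref{eq:known} with the matrix that averages the first two coordinates. It gives $\F_\bg\preceq\F_\bt$. However, $\min_i\theta_i<\min_i\gamma_i$, so $\bt\le_m\bg$ fails. This is a contradiction.
\end{proof}

Part (c) settles the converse for both general examples of \citet{BLMW26}. In the next two examples, $n\ge3$ and the budget is fixed.

\begin{example}
Let $F_\theta=G^{\tau-\theta}$ for $\theta\in[0,\tau)$, where $G$ is a cdf. Only points with $0<G(x)<1$ matter in \eqref{eq:M}. At such a point, put $s=-\log G(x)$. Then $F_t(x)\le(F_a(x)+F_b(x))/2$ if and only if
\[
t\le\frac{a+b}2+\frac1s\log\cosh\frac{s(b-a)}2 .
\]
For $a\ne b$, the last term is positive, increases with $s$, and tends to $0$ as $s\downarrow0$. Hence \eqref{eq:M} holds exactly when $s$ takes arbitrarily small positive values. Equity is therefore equivalent to ambiguity in the sense of $\preceq$ if and only if $G$ has no atom at the right endpoint of its support. This includes every continuous $G$, although the family is then not affine.
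\end{example}

\begin{example}
Let $F_\theta=w(\theta)P+(1-w(\theta))Q$, where $P\ge Q$ are distinct cdfs and $w:[0,1]\to[0,1]$ is increasing and convex. Condition \eqref{eq:M} reduces to the same condition on $w$. If $w$ is not affine, then $w(m)<(w(a)+w(b))/2$ for some $a<b$ with midpoint $m$. By continuity at $m$, the inequality persists slightly to the right of $m$. So the equivalence holds if and only if $w$ is affine and nonconstant.
\end{example}

\subsection{Several resources}

When each individual receives a bundle of resources, one notion of greater equity is that the new bundles are doubly stochastic averages of the old ones \citep{Kol77}. For atomless losses, aggregate ambiguity singles out this notion.

\begin{corollary}\label{cor:multi}
Let $\Theta\subseteq\R^k$ be convex, and let $\theta\mapsto F_\theta$ be an injective affine map into the atomless laws. For $\bt,\bg\in\Theta^n$, we have $\F_\bg\sqsubseteq\F_\bt$ if and only if there is $\Lambda\in\mathcal Q_n$ with $\theta_i=\sum_j\Lambda_{ij}\gamma_j$ for all $i$.
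\end{corollary}

\begin{proof}
Since $(\Lambda\F_\bg)_i=F_{\sum_j\Lambda_{ij}\gamma_j}$, this follows from Theorem~\ref{th:atomless}(a) and injectivity.
\end{proof}

\section{Further discussion on aggregation functions}\label{sec:single}

For Bernoulli losses the sum determines the order statistics, so it is the only aggregation function one needs. This fails in general. The profiles $(N(0,1),N(0,1))$ and $(N(-1,1),N(1,1))$ have the same aggregation set for the sum. Their sums of marginals differ, so neither is below the other in $\sqsubseteq$. An arbitrarily small change in the scale on which losses are measured removes the problem. For $\psi:\R\to\R$, write $H_\psi(\x)=\sum_i\psi(x_i)$.

\begin{theorem}\label{th:single}
Let $\mu$ be a nonzero $\sigma$-finite Borel measure on $\R$, and let $\varepsilon>0$. There is a continuous strictly increasing $\psi$ with $\sup_x|\psi(x)-x|\le\varepsilon$ and the following property. For every $n$ and all profiles $\F,\G$ whose components are absolutely continuous with respect to $\mu$,
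\[
\D_{H_\psi}(\F)\subseteq\D_{H_\psi}(\G)\iff\F\sqsubseteq\G .
\]
\end{theorem}

The proof is in Appendix~\ref{app}. Take $\mu$ to be Lebesgue measure. Then Theorems~\ref{th:atomless} and~\ref{th:single} give one $\psi$ such that, for all profiles with densities, inclusion for $H_\psi$ holds exactly when $\G$ is a doubly stochastic mixture of $\F$.

Likewise, an affine family on an interval is dominated by $F_a+F_b$ for any $a\ne b$. By Theorem~\ref{th:family}(b), Theorem 3 of \citet{BLMW26} thus extends from Bernoulli losses to every nonconstant affine family, provided that the sum is replaced by a suitable $H_\psi$.

\section{Conclusion}

For arbitrary marginals, ambiguity about all symmetric aggregates is ordered by sums of individual exposure indices. For atomless marginals, set inclusion arises only from doubly stochastic averaging. With atoms it can also arise in other ways, which are hard to recognize.

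Some questions remain. We have not characterized inclusion for the unperturbed sum, and the function $\psi$ in Theorem~\ref{th:single} is not explicit. We do not know the best constant in Theorem~\ref{th:atomless}(b), or the analogue of \eqref{eq:M} for families that are not monotone. Throughout, the planner has no information about the dependence.

\appendix
\section{Additional proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Let $K$ be the set of joint laws of $(\X,\sigma)$, where $\X$ has its given law and $\sigma$ is a random permutation of $[n]$. This set is convex, tight and weakly closed, hence weakly compact. Let $C$ be the convex set of $n$-tuples of bounded continuous increasing functions, and put
\[
L(\kappa,f)=\sum_i\big(\E_\kappa[f_i(X_{\sigma(i)})]-\ip{G_i}{f_i}\big).
\]
Choosing $\sigma$ to be a pointwise minimizer shows that
\[
\min_{\kappa\in K} L(\kappa,f)=\E[h(\X)]-\sum_i\ip{G_i}{f_i}.
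\]
If \eqref{eq:sep} fails for every $f\in C$, the minimax theorem gives a $\kappa$ with $L(\kappa,f)\le0$ for all $f\in C$. Taking tuples with one nonzero component, we see that under $\kappa$ each $X_{\sigma(i)}$ is stochastically dominated by $G_i$. We can therefore adjoin variables $Y_i\sim G_i$ with $Y_i\ge X_{\sigma(i)}$. Then $\Y^\uparrow\ge\X^\uparrow$, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mak}]
Let $a$ denote the right side. For every $k$, the event $\{T(X)<Z\}$ contains $\{T(X)\le k\}\setminus\{Z\le k\}$. So its probability is at least $a$.

For the reverse inequality, let $U$ be uniform on $(0,1)$ and let $V=U+a$ modulo $1$. Define
\[
Z=\min\{k:U\le q_k\},\qquad J=\min\{k:V\le F(T\le k)\},
\]
with $k$ ranging over $[n+1]$. Then $Z\sim\nu$, and $J$ has the law of $T$ under $F$. Draw $X$ from $F$ conditioned on $\{T=J\}$, so that $X\sim F$ and $T(X)=J$. On $\{U<1-a\}$ we have $U=V-a\le F(T\le J)-a\le q_J$, and so $Z\le J$. Hence $\p(T(X)<Z)\le a$.
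\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $\F\sqsubseteq\G$. The sums of the marginals agree by Theorem~\ref{th:general}(b). For $H(\x)=\one\{x_1\in A,\,x_2\in A\}$, the largest mean in $\D_H(\F)$ is $\min_iF_i(A)$. Thus $\min_iF_i(A)\le\min_iG_i(A)$, which gives \eqref{eq:two}.

Conversely, assume the two conditions. By Theorem~\ref{th:general}, it suffices to rule out \eqref{eq:sep} for every $\X\sim\F$. With $f=f_1+f_2$ and $g=f_1-f_2$,
\begin{align*}
2\E[h(\X)]&=\ip{F_1+F_2}{f}-\E|g(X_1)-g(X_2)|,\\
2\sum_i\ip{G_i}{f_i}&=\ip{G_1+G_2}{f}-\ip{G_2-G_1}{g}.
\end{align*}
By \eqref{eq:two},
\begin{align*}
\E|g(X_1)-g(X_2)|&\ge\int_\R|F_1(g>t)-F_2(g>t)|\,\mathrm dt\\
&\ge\int_\R|G_1(g>t)-G_2(g>t)|\,\mathrm dt\ \ge\ \ip{G_2-G_1}{g}.
\end{align*}
So \eqref{eq:sep} cannot hold.

For hardness we use the NP-complete problem \textsc{Partition} \citep{Kar72}. Given positive integers $a_1,\dots,a_k$ with even sum $2s$, it asks whether some of them sum to $s$. On $[k+2]$, let $u$ be the uniform law, and define the signed measures
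\[
\alpha=(a_1,\dots,a_k,-s,-s),\qquad \beta=(0,\dots,0,1,-1).
\]
With $\eta=1/(2s(k+2))$, both $\F=(u+\eta\alpha,u-\eta\alpha)$ and $\G=(u+\eta\beta,u-\eta\beta)$ are profiles, and each has sum $2u$. Condition \eqref{eq:two} is trivial unless $A$ contains exactly one of the last two points. In that case it reads $1\le|\sum_{j\in A\cap[k]}a_j-s|$. Hence $\F\sqsubseteq\G$ if and only if the instance has no partition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:single}]
Replace $\mu$ by an equivalent probability measure. Choose a countable dense set $D\subset\R$ with $\mu(D)=0$. By inner regularity, there are compact sets $K_1\subseteq K_2\subseteq\cdots$ in $\R\setminus D$ whose union $S$ has $\mu(S)=1$.

Let $\Psi$ be the set of continuous increasing $\psi$ for which $\psi-\mathrm{id}$ is bounded. It is complete in the uniform metric. The strictly increasing members are dense, since $(1-t)\psi+t\,\mathrm{id}\to\psi$ as $t\downarrow0$. In particular, for rationals $p<q$, the set $\{\psi:\psi(p)<\psi(q)\}$ is open and dense.

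Let $W_{n,r}$ consist of those $\psi\in\Psi$ for which $H_\psi(\x)\ne H_\psi(\y)$ whenever $\x,\y\in K_r^n$ are sorted and $\max_i|x_i-y_i|\ge1/r$. These pairs $(\x,\y)$ form a compact set, so $W_{n,r}$ is open.

To prove that $W_{n,r}$ is dense, fix a strictly increasing $\psi\in\Psi$ and $\eta>0$. Choose $t_0<\dots<t_N$ in $D$ such that $K_r\subset(t_0,t_N)$ and, for all $l$,
\[
t_l-t_{l-1}<1/r,\qquad \psi(t_l)-\psi(t_{l-1})<\eta .
\]
No $t_l$ belongs to $K_r$. Hence there are closed intervals $I_l\subset(t_{l-1},t_l)$ that cover $K_r$. Choose numbers $v_l\in(\psi(t_{l-1}),\psi(t_l))$ that are linearly independent over $\mathbb Q$. Let $\tilde\psi$ equal $\psi$ at each $t_l$ and outside $[t_0,t_N]$, equal $v_l$ on $I_l$, and be linear on the remaining intervals. Then $\tilde\psi\in\Psi$ is within $\eta$ of $\psi$.

For $\x\in K_r^n$, the value $H_{\tilde\psi}(\x)$ determines how many coordinates lie in each $I_l$. If two sorted vectors in $K_r^n$ have the same value, their $i$th coordinates thus lie in the same interval, and they differ by less than $1/r$. So $\tilde\psi\in W_{n,r}$.

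By Baire's theorem, there is a strictly increasing $\psi\in\bigcap_{n,r}W_{n,r}$ within $\varepsilon$ of the identity. For every $n$, the function $H_\psi$ is injective on the sorted vectors of $S^n$. Its inverse is Borel, because it is continuous on the image of the sorted vectors of each $K_r^n$.

If $\F$ and $\G$ are dominated by $\mu$, then any $\X\sim\F$ and $\Y\sim\G$ lie in $S^n$ a.s. Equality in law of $H_\psi(\X)$ and $H_\psi(\Y)$ then gives equality in law of $\X^\uparrow$ and $\Y^\uparrow$, and hence of $H(\X)$ and $H(\Y)$ for every symmetric $H$. So inclusion for $H_\psi$ implies $\F\sqsubseteq\G$. The other implication holds by definition.
\end{proof}

\end{document}
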